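\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\One}{\textnormal{\textsc{One}}}
\newcommand{\Three}{\textnormal{\textsc{Three}}}
\newcommand{\Learn}{\textnormal{\textsc{Learn}}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{The cost of an unknown bias in the\\ nearly fair all-heads coin game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the all-heads coin game a player repeatedly flips what is left of $n$
coins of bias $p$, has to put aside at least one head each time, and wins
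when no coin remains. Pfaffelhuber proved that a single strategy is optimal
for all $p>\frac12$, and solved the case $p=\frac12-\delta$ to first order in
$\delta$. We ask how well a single strategy can do just below $\frac12$, even
if it may learn $p$ from the flips. For every sufficiently small $\eta$ we
construct a set $G\subset[\frac12-2\eta,\frac12-\eta]$, omitting measure at
most $e^{-1/\eta}$, on which the best attainable regret is
$\exp(-\Theta(n^{2/3}))$ in measure. The lower bound holds for every strategy,
and a plug-in strategy matches it. In a window $|p-\frac12|\le\tau/n$ with
fixed $\tau\ge1$, the minimax regret is asymptotic to $C_*/n$ with an explicit
$C_*\approx0.1086$. We also show that the first-order prediction that $n+1$
coins are better than $n$ first fails at $\delta\sim(\log n)/(2n)$, and not at
the conjectured order $n^{-2}$.
\end{abstract}

\section{Introduction}

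\paragraph{A note on authorship and verification.}
This paper was written by an AI system. Unlike its source~\cite{P}, it has not
been checked by a proof assistant. The results that we import from~\cite{P}
are listed in \S\ref{sec:strategies}.

\subsection{The game}

A player holds $n$ coins, which show heads independently with probability $p$
and tails with probability $q=1-p$. A round consists of flipping all coins
still held. If they all show tails, the player loses. Otherwise the player
removes one or more of the heads, and wins if this leaves no coin. The
\emph{state} is the number of coins held, and $w_{n,p}$ is the largest
possible probability of winning.

We call a strategy $\pi$ \emph{blind} if it does not depend on $p$. It may use
the initial number of coins, all flips seen so far, and independent
randomisation. If it wins with probability $v^\pi_{n,p}$, its \emph{regret} is
\[
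  R_n^\pi(p):=w_{n,p}-v^\pi_{n,p}.
\]
A player who removes one coin per round sees about $n^2/2$ flips, and so can
estimate $p$ to within about $1/n$.

\paragraph{Relation to prior work.}
The game goes back to a dice problem of Breitner, whose coin version was
studied by van Doorn~\cite{vD}. Pfaffelhuber~\cite{P} proved that for
$p>\frac12$ it is optimal to remove one head at a time. On that side, then, a
blind strategy has no regret at all. For $p=\frac12-\delta$ he computed
$w_{n,p}$ to first order in $\delta$, and his result again singles out one
strategy, which is optimal for fixed $n$ and all small $\delta$. He asked for
the size of the threshold $\delta_0(n)$ below which the first-order prediction
$w_{n,p}<w_{n+1,p}$ holds, and conjectured the order $n^{-2}$ \cite[\S6]{P}.
Van Doorn expects optimal play below $\frac12$ to be ``infinitely complex''
(\cite[\S10]{vD}, as quoted in \cite[Remark~4.12]{P}).

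We determine how far these one-strategy results extend near $p=\frac12$. First,
$\delta_0(n)\sim(\log n)/(2n)$, which refutes the conjecture
(Theorem~\ref{thm:range}). Second, we find the minimax regret within $O(1/n)$
of the fair coin, with its exact constant (Theorem~\ref{thm:fair}). Third, and
this is our main result (Theorem~\ref{thm:main}), we consider an interval
$[\frac12-2\eta,\frac12-\eta]$ with $\eta$ small and fixed. After removing a
set of measure at most $e^{-1/\eta}$, the best regret of a blind strategy
satisfies
\[
  \log\frac1{R_n(p)}\asymp n^{2/3}\qquad\text{in measure.}
\]
Here ``in measure'' means that for each large $n$ the bounds may fail on a
further set of measure $\eps$, with constants depending on $\eps$ and $\eta$.

The closest statistical work that we know is that of Paindaveine~\cite{Pa}, from
whom we take the word ``blind''. For the last-success problem with unknown $p$
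bounded away from zero, he shows that the worst-case regret is of order
$n^{-1/2}$ and that the plug-in rule is asymptotically minimax.
Theorem~\ref{thm:fair} is a result of this kind, and its Gaussian factor is
familiar from treatment choice~\cite{HP}. Theorem~\ref{thm:main} has a
different source, namely the rate at which changes of optimal play accumulate
in $p$. Its lower bound uses Le Cam's two-point method~\cite{LC}. The removal
of bad parameters scale by scale is modelled on one-dimensional
dynamics~\cite{BC}.

\subsection{The Bellman equation and the regret}

Let $T_n\sim\mathrm{Bin}(n,q)$ be the number of tails, and put
\[
  \beta_{n,j}:=\PP(T_n=j)=q^n\binom nj r^{n-j},\qquad r:=p/q,\qquad a:=1-r .
\]
With $w_n=w_{n,p}$ and $w_0=1$, the Bellman equation reads
\begin{equation}\label{eq:bellman}
  w_n=\sum_{j=0}^{n-1}\beta_{n,j}\max_{j\le i<n}w_i .
\end{equation}
The true bias always lies in $[0.49,0.51]$. A dot denotes $d/dp$, and $|A|$ is
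the Lebesgue measure of a set $A$. Unless stated otherwise, $c$ and $C$ are
positive absolute constants that may change from line to line. Binomial tails
are bounded by Hoeffding's inequality
$\PP(\pm(T_n-qn)\ge t)\le e^{-2t^2/n}$~\cite{H}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[\rm(i)]
\item For $n\ge1$ we have $w_n>\frac15$ and
\begin{equation}\label{eq:Z}
  w_n=w_{n-1}\bigl(1+q^n(Z_n-1)\bigr),\qquad
  Z_n:=\sum_{j<n}\binom nj r^{n-j}
  \Bigl(\max_{j\le i<n}\frac{w_i}{w_{n-1}}-1\Bigr).
\end{equation}
\item Let $n\ge M\ge1$. Under any strategy, with probability at least
$1-Ce^{-cM}$ the game reaches a state $\le M$ and the first such state exceeds
$M/4$. Moreover $|w_n-w_M|\le Ce^{-cM}$.
\item Say that keeping $s'$ coins after seeing $j<s$ tails in state $s$
\emph{costs} $\max_{j\le i<s}w_i-w_{s'}\ge0$. Then $R_n^\pi(p)$ is the expected
total cost of the decisions of $\pi$.
\end{enumerate}
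\end{lemma}

\begin{proof}
(i) Identity \eqref{eq:Z} follows from \eqref{eq:bellman} and
$\sum_{j<n}\beta_{n,j}=1-q^n$. As $Z_n\ge0$, we get
$w_n\ge\prod_{i\ge1}(1-0.51^i)\ge0.49-0.51^2>\frac15$.

(ii) Each state $s>M$ is visited at most once, and
$\PP(T_s=s)+\PP(T_s\le s/4)\le2e^{-s/9}$. Summing over $s$ gives the first
claim, and hence $w_n\le\max_{M/4<i\le M}w_i+Ce^{-cM}$. By \eqref{eq:Z},
$w_l\ge w_i-2q^i$ whenever $l\ge i$. These two bounds give the second claim.

(iii) Assign the value $w_s$ to state $s$ and the value $0$ to a lost game. By
\eqref{eq:bellman}, the expected drop in value during a round equals the
expected cost of that round. Now sum over the rounds.
\end{proof}

\subsection{Strategies \One, \Three{} and \Learn}\label{sec:strategies}

Let $\sigma_p$ be the optimal policy that, after $j<s$ tails in state $s$,
keeps the smallest maximiser of $w_{i,p}$ over $j\le i<s$. We use three blind
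strategies.
\begin{itemize}
\item \One{} removes a single head, unless all coins show heads, in which case
it takes the win.
\item \Three{} removes all heads if there are at most three tails, or if there
are four tails in state $6$. Otherwise it removes a single head.
\item \Learn{} plays \One{} until $\lceil n^{3/4}\rceil$ coins are left. It
computes the proportion $\hat p$ of heads among the $N\sim n^2/2$ flips made so
far, and then plays $\sigma_{\hat p}$.
\end{itemize}
We regard all flips as drawn in advance; at most $n(n+1)/2$ are needed. Then
$\hat p$ is defined even if the game ends during the first phase of \Learn,
an event of probability $O(e^{-cn^{3/4}})$.

We quote two facts from~\cite{P}. For $p>\frac12$, the sequence
$(w_n)_{n\ge1}$ is strictly increasing, so $\sigma_p=\One$ (Theorem~3.1 there).
For fixed $n\ge1$ we have $w_{n,1/2-\delta}=\frac12-c_n\delta+O(\delta^2)$ as
$\delta\downarrow0$, where
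\begin{equation}\label{eq:c}
  c_1<c_2<c_3=\tfrac{27}{16}<L<\dots<c_8<c_7<c_6<c_4<c_5,
  \qquad L=\lim c_n=1.70347\ldots
\end{equation}
(Proposition~4.3, Example~4.4, Lemma~4.7 and Theorem~4.10 there).

\subsection{Outline}

Section~\ref{sec:range} finds the range of the first-order expansion, and
Section~\ref{sec:fair} treats the window around the fair coin.
Section~\ref{sec:below} deduces the main theorem from two properties of the
map $p\mapsto\sigma_p$. These are proved by an induction over scales in
Section~\ref{sec:G}. Section~\ref{sec:disc} discusses what remains open.

\section{The range of the first-order expansion}\label{sec:range}

Write $p=\frac12-\delta$, and let $u_n$ be the winning probability of \Three,
with $u_0=1$. It is a polynomial in $p$, and for $n\ge7$
\begin{equation}\label{eq:u}
  u_n=(1-q^n)u_{n-1}+\sum_{j=0}^3\beta_{n,j}(u_j-u_{n-1}).
\end{equation}

\begin{lemma}\label{lem:u}
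Uniformly in $n\ge1$ and in small $\delta$ of either sign,
$u_n=\frac12-c_n\delta+O(\delta^2)$ and $\dot u_n=O(1)$. Both $u_{n+1}-u_n$ and
$c_n-L$ are $O(0.8^n)$.
\end{lemma}

\begin{proof}
On the complex disc $|p-\frac12|\le\frac14$, the coefficients $q^n$ and
$\beta_{n,j}$ in \eqref{eq:u} are $O(0.8^n)$. So the $u_n$ are uniformly bounded
there, with increments $O(0.8^n)$. For fixed $n$ and small $\delta>0$, the
ordering \eqref{eq:c} makes \Three{} optimal. This identifies the first two
Taylor coefficients of $u_n$, and Cauchy's estimates give the rest.
\end{proof}

For $\delta>0$ and $n\ge7$ put
\begin{equation}\label{eq:z0}
  z_n:=\sum_{j=0}^3\binom nj r^{n-j}\Bigl(\frac{u_j}{u_{n-1}}-1\Bigr),
  \qquad \Lambda:=\frac{\log(1/\delta)}{2\delta}.
\end{equation}
Then \eqref{eq:u} becomes $u_n=u_{n-1}(1+q^n(z_n-1))$.

\begin{lemma}\label{lem:z}
Fix $\eps\in(0,\frac12)$. The following hold as $\delta\downarrow0$, uniformly
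in $n$.
\begin{enumerate}[\rm(i)]
\item If $z_i>1$ for $7\le i<n$, then $\sigma_p=\Three$ in all states $\le n$.
In particular $w_i=u_i$ and $Z_i=z_i$ for $7\le i\le n$.
\item $z_n>1$ for $7\le n\le(1-\eps)\Lambda$. Moreover $z_n\to\infty$ for
$1/\delta\le n\le(1-\eps)\Lambda$, and $z_n\to0$ for $n\ge(1+\eps)\Lambda$.
\item For $n\ge\Lambda/3$ we have $z_{n+1}/z_n=1-(1+o(1))a$ and
$\dot z_n/z_n=(4+o(1))n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:u} and \eqref{eq:c}, we have $u_0>u_1>u_2>u_3>u_i$ for
all $i\ge4$, and $u_5<u_4<u_6$. The hypothesis adds $u_6<\dots<u_{n-1}$. By
induction, \Three{} picks the unique maximiser in \eqref{eq:bellman} in every
state $\le n$.

(ii) The bracket in \eqref{eq:z0} is $1+O(\delta)$ for $j=0$, and
$2(c_{n-1}-c_j)\delta+O(\delta^2)$ for $j=1,2,3$. With $\kappa:=L-c_3>0$ this
gives
\[
  z_n=r^n\Bigl(1+\tfrac\kappa3\,\delta n^3\bigl(1+O(\delta+1/n)\bigr)\Bigr),
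  \qquad \log(1/r)=4\delta+O(\delta^3).
\]
For $n\le1/\delta$ we have $r^{-n}\le1+e^5\delta n$. So $z_n>1$ in this range
as soon as $n$ exceeds an absolute constant. For the finitely many smaller $n$
it follows from $c_n<c_{n-1}$. For $1/\delta\le n\le(1-\eps)\Lambda$ we have
$r^n\ge c\delta^{2-2\eps}$ and $\delta n^3\ge\delta^{-2}$, so $z_n\to\infty$.
Finally, $n^3r^n$ decreases for $n\ge1/\delta$. For $n\ge(1+\eps)\Lambda$ this
gives $z_n=O(\delta^{2\eps}\log^3(1/\delta))$.

(iii) Each bracket in \eqref{eq:z0} is at least $c\delta$, has derivative
$O(1)$, and changes by $O(0.8^n)$ when $n$ increases by one. Also
$\dot r/r=1/(pq)=4+o(1)$. So each summand has ratio $r(1+O(1/n))$ and
logarithmic derivative $(4+o(1))n+O(1/\delta)$. It remains to note that
$a\sim4\delta$ and $1/n=o(\delta)$.
\end{proof}

Let $m_1(p)$ be the least $n\ge6$ with $w_{n+1}\le w_n$. Following
\cite[\S6]{P}, let $\delta_0(n)$ be the supremum of all $d$ such that
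$w_{n,1/2-\delta}<w_{n+1,1/2-\delta}$ for every $\delta\in(0,d)$.

\begin{theorem}\label{thm:range}
We have
\[
  m_1(\tfrac12-\delta)\sim\frac{\log(1/\delta)}{2\delta}\quad(\delta\downarrow0),
  \qquad
  \delta_0(n)\sim\frac{\log n}{2n}\quad(n\to\infty).
\]
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:z}(i) and (ii). For the second, fix
a small $\eps>0$ and put $\delta_\pm=(1\pm\eps)(\log n)/(2n)$, so that
$\Lambda(\delta_\pm)\sim n/(1\pm\eps)$. For large $n$ and all
$\delta\le\delta_-$ we have $m_1>n$. Hence $\delta_0(n)\ge\delta_-$.

By Lemma~\ref{lem:z}(ii) and continuity, $z_{n+1}=1$ at some
$\delta\in(\delta_-,\delta_+)$. At this $\delta$, the numbers $z_i$ exceed $1$
for $7\le i\le\Lambda/2$ and decrease strictly for $i\ge\Lambda/3$. So $z_i>1$
for $7\le i\le n$, and therefore $w_{n+1}=u_{n+1}=u_n=w_n$. Hence
$\delta_0(n)\le\delta_+$.
\end{proof}

\section{Around the fair coin: $p=\frac12+O(1/n)$}\label{sec:fair}

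Let $\Phi$ be the standard normal distribution function, and put
\[
  L_+:=\sum_{k\ge1}k\,2^{1-k}\prod_{j>k}(1-2^{1-j})\approx2.6067,\qquad
  C_*:=(L_+-L)\max_{t\ge0}t\,\Phi(-\sqrt2\,t)\approx0.1086 .
\]
The maximum is attained at $t\approx0.53$.

\begin{theorem}\label{thm:fair}
For every fixed $\tau\ge1$,
\[
  \lim_{n\to\infty}n\inf_{\pi\ \mathrm{blind}}\ \sup_{|p-1/2|\le\tau/n}R_n^\pi(p)
  =\lim_{n\to\infty}n\sup_{|p-1/2|\le\tau/n}R_n^{\Learn}(p)=C_* .
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (the last round).} We may assume that $\pi$ takes every immediate
win. The game then ends in the first round in which all coins agree. Let $S$
be the number of coins in that round. Given $S=k$, the player wins with
probability $p^k/(p^k+q^k)=\frac12+k\xi+O(k^3|\xi|^3)$, where $\xi=p-\frac12$.
Since $\PP(S=k)\le2\cdot0.51^k$,
\begin{equation}\label{eq:S}
  v^\pi_{n,p}=\tfrac12+\xi\,\EE_pS+O(|\xi|^3)
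\end{equation}
uniformly in $n$ and $\pi$. Under \One, dominated convergence gives
$\EE_pS\to L_+$ as $n\to\infty$ and $\xi\to0$. For $-\tau/n\le\xi<0$ and large
$n$, Lemma~\ref{lem:z} gives $w_n=u_n$. So, uniformly in $0\le t\le\tau$,
\begin{equation}\label{eq:corner}
  w_{n,1/2+t/n}=\tfrac12+L_+t/n+o(1/n),\qquad
  w_{n,1/2-t/n}=\tfrac12-Lt/n+o(1/n).
\end{equation}

\emph{Step 2 (upper bound).} Put $s=\lceil n^{3/4}\rceil$ and let
$p=\frac12\pm t/n$. With probability $1-o(1/n)$, \Learn{} completes its first
phase and $|\hat p-\frac12|\le n^{-3/4}$. If $\hat p>\frac12$, it goes on with
\One{} and wins with probability $\frac12+L_+\xi+o(1/n)$. If $\hat p<\frac12$,
it goes on with \Three{} by Lemma~\ref{lem:z}, and wins with probability
$u_s=\frac12+L\xi+o(1/n)$. The event $\hat p=\frac12$ has probability $o(1)$,
and is negligible by \eqref{eq:S}. By the central limit theorem, $\hat p$ falls
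on the wrong side of $\frac12$ with probability $\Phi(-\sqrt2\,t)+o(1)$. Thus
$nR_n^{\Learn}(p)=(L_+-L)\,t\,\Phi(-\sqrt2\,t)+o(1)$, uniformly in $t\le\tau$.

\emph{Step 3 (lower bound).} Let $p_\pm=\frac12\pm t/n$. Stop the game when it
first has at most $s$ coins, or when it ends. Let $Y$ be the conditional
expectation of $S$ at that moment, computed as if all later flips were fair.
There are $o(n^2)$ later flips, so their laws under $p_\pm$ and under $\frac12$
are $o(1)$ apart in total variation. The tail bound on $S$ also holds for every
continuation of the game. Hence $\EE_{p_\pm}S=\EE_{p_\pm}Y+o(1)$.

Apply \eqref{eq:S} to a fixed continuation from state $i$, compare with
$w_{i,p}$, and let $\xi\to0$ from either side. This shows that $Y$ lies between
$c_i$ and the value of $\EE_{1/2}S$ under \One{} started from $i$. By
Lemma~\ref{lem:basic}(ii), $i>s/4$ with probability $1-O(e^{-cs})$. Let
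$\phi$ be $(Y-L)/(L_+-L)$, truncated to $[0,1]$. Then \eqref{eq:S} and
\eqref{eq:corner} give, uniformly in $\pi$,
\[
  n\bigl(R_n^\pi(p_+)+R_n^\pi(p_-)\bigr)
  =(L_+-L)\,t\,\bigl(\EE_{p_+}(1-\phi)+\EE_{p_-}\phi\bigr)+o(1).
\]
The last bracket is the sum of the error probabilities of a test based on
$n(n+1)/2$ flips. By the Neyman--Pearson lemma it is smallest for the majority
test, where it tends to $2\Phi(-\sqrt2\,t)$. Now maximise over $t\le1$.
\end{proof}

\section{Below the fair coin: the exponent $\frac23$}\label{sec:below}

From now on $K:=[\frac12-2\eta,\frac12-\eta]$.

\begin{theorem}\label{thm:main}
For every sufficiently small $\eta>0$ there is a compact set $G\subset K$ with
$|K\setminus G|\le e^{-1/\eta}$ and the following properties.
\begin{enumerate}[\rm(i)]
\item For every blind strategy $\pi$, every $\tau\ge1$ and every
$n\ge(24/\eta)^3$,
\[
  \bigl|\bigl\{p\in G: R_n^\pi(p)<\exp\bigl(-(45/\eta+3\tau^2)\,n^{2/3}\bigr)
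  \bigr\}\bigr|\le\eta/\tau+n^{-2/3}.
\]
\item For every $\eps>0$ there is $b=b(\eps,\eta)>0$ such that, for all large
$n$,
\[
  \bigl|\bigl\{p\in G: R_n^{\Learn}(p)>\exp(-b\,n^{2/3})\bigr\}\bigr|\le\eps .
\]
\end{enumerate}
\end{theorem}

Part (i) cannot hold without exceptions, because for fixed $p_0$ the policy
$\sigma_{p_0}$ is blind and has no regret at $p_0$. The proof also gives a
statement about individual biases.

\begin{corollary}\label{cor:ae}
Let $G$ be as in Theorem~\ref{thm:main} and let $\pi$ be blind. For almost
every $p\in G$ there is $C(p)<\infty$ such that
$R_n^\pi(p)\ge\exp(-C(p)n^{2/3})$ for infinitely many $n$. For almost every
$p\in G$ we have $R_n^{\Learn}(p)\le\exp(-n^{2/3}/\log n)$ for all large $n$.
\end{corollary}

Both results rest on the next proposition, which is proved in
Section~\ref{sec:G}. Roughly, moving a typical $p\in G$ by $h$ first changes
optimal play at a state of order $1/h$.

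\begin{proposition}\label{prop:G}
For every sufficiently small $\eta>0$ there is a compact set $G\subset K$ with
$|K\setminus G|\le e^{-1/\eta}$ and the following properties.
\begin{enumerate}[\rm(i)]
\item \emph{(Separation.)} If $p$ and $p'=p+h>p$ belong to $G$, there is an
integer $m$ with $1/\eta\le m\le3/(\eta h)$ such that
\[
  w_{m,p}-w_{i,p}\ge e^{-3m}\quad\text{for all }i>m,
  \qquad\text{and}\qquad w_{m+1,p'}-w_{m,p'}\ge e^{-3m}.
\]
\item \emph{(Stability.)} Let $M\ge1$ and $h>0$. For all $p\in G$ outside a set
of measure at most $C\eta^{-2}hM\log(2+\frac1{hM})$, the policies $\sigma_p$
and $\sigma_{p'}$ agree in all states $\le M$ whenever $|p'-p|\le h$.
\end{enumerate}
\end{proposition}

\begin{proof}[Joint proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ae}]
\emph{Step 1 (two biases).} Let $p,p',h,m$ be as in
Proposition~\ref{prop:G}(i), and let $n\ge24/(\eta h)$, so that $n\ge8m$. We
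claim that every blind $\pi$ satisfies
\begin{equation}\label{eq:two}
  \max\{R_n^\pi(p),R_n^\pi(p')\}\ge\exp\Bigl(-\frac{45}{\eta h}-3n^2h^2\Bigr).
\end{equation}
Let $E$ be the event that the game reaches a state $\le8m$, that the first such
state exceeds $2m$, and that exactly $m$ tails appear in that state. Since
$m\ge1/\eta$ is large, Lemma~\ref{lem:basic}(ii) gives
$\PP_p(E)\ge\frac12\cdot0.49^{8m}\ge2e^{-6m}$. Split $E$ into $E_1$, where the
player then keeps exactly $m$ coins, and $E_2$, where the player keeps more. By
Lemma~\ref{lem:basic}(iii),
\[
  R_n^\pi(p)\ge e^{-3m}\,\PP_p(E_2),\qquad
  R_n^\pi(p')\ge e^{-3m}\,\PP_{p'}(E_1).
\]
The Cauchy--Schwarz inequality, applied to the likelihood ratio of all the
flips, gives
\[
  \PP_p(E_1)^2\le\PP_{p'}(E_1)\Bigl(1+\frac{h^2}{p'(1-p')}\Bigr)^{n(n+1)/2}
  \le\PP_{p'}(E_1)\,e^{3n^2h^2}.
\]
One of $\PP_p(E_1)$ and $\PP_p(E_2)$ is at least $e^{-6m}$. So one of the two
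regrets is at least $e^{-15m-3n^2h^2}$, which proves \eqref{eq:two}.

\emph{Step 2 (lower bounds).} Put $d=n^{-2/3}$. By \eqref{eq:two}, the set in
Theorem~\ref{thm:main}(i) contains no two points whose distance lies in
$[d,\tau d]$. Its intersection with any interval of length $\tau d$ therefore
has diameter at most $d$. At most $\eta/(\tau d)+1$ such intervals are needed
to cover $K$, and (i) follows. By Fatou's lemma, the points that lie in this
set for all large $n$ have measure at most $\eta/\tau$. Letting
$\tau\to\infty$ proves the first half of the corollary.

\emph{Step 3 (upper bounds).} Suppose that $M\le n^{3/4}$ and that $p$ satisfies
the conclusion of Proposition~\ref{prop:G}(ii). If $|\hat p-p|\le h$, then
\Learn{} plays optimally in all states $\le M$. By Lemma~\ref{lem:basic}(ii),
its second phase enters these states at some $i>M/4$ with conditional
probability at least $1-Ce^{-cM}$, and $w_i\ge w_n-Ce^{-cM}$. Hence
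\begin{equation}\label{eq:upper}
  R_n^{\Learn}(p)\le2e^{-2Nh^2}+Ce^{-cM},\qquad N\sim n^2/2 .
\end{equation}
For Theorem~\ref{thm:main}(ii) take $M=\lceil n^{2/3}\rceil$ and $h=\theta/M$,
where $\theta$ is so small that $C\eta^{-2}\theta\log(2+1/\theta)\le\eps$.

For the corollary take $M=2^k$ and $h=2^{-k}k^{-6/5}$. The exceptional measures
are summable in $k$, so almost every $p\in G$ is exceptional for only finitely
many $k$. Given $n$, choose $k$ with $2^k\asymp n^{2/3}(\log n)^{-4/5}$. Then
$Nh^2\asymp M$, and \eqref{eq:upper} gives the claim.
\end{proof}

\section{Construction of the set $G$}\label{sec:G}

In this section $p\in K$, so $\frac12<q\le0.51$ and $3.9\eta\le a\le8\eta$. The
symbol $o(1)$ refers to $\eta\to0$ and is uniform in all other variables. All
functions of $p$ that we differentiate are continuous and piecewise rational.
Bounds on derivatives are meant away from the finitely many break points. Put
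\[
  m_*:=\Bigl\lceil\frac1{5\eta}\log\frac1\eta\Bigr\rceil .
\]
For $m\ge m_*$ we have $am\to\infty$, and $e^{-cm}=o(a)$ for each fixed $c>0$.

\subsection{Blocks and their subdivision}

Given $m$, define
\[
  D_j:=\max_{j\le i\le m}\frac{w_i}{w_m}-1\quad(0\le j\le m),\qquad
  \Psi_n:=\sum_{j\le m}\binom nj r^{n-j}D_j\quad(n>m).
\]
Note that $\Psi_{m+1}=Z_{m+1}$. A block is an interval of biases on which $m$
is a local maximum of $(w_n)$, by a safe margin and far beyond all better
states.

\begin{definition}
A \emph{block} with \emph{peak} $m\ge m_*$ is a pair $(I,m)$, where
$I\subset K$ is a closed interval of positive length on which
\begin{enumerate}[\rm(B1)]
\item $D_j=0$ for $j>\eta m/3$, and $|\dot D_j|\le\frac m{10}D_j$ for all $j$;
\item $Z_m\ge1+e^{-m/10}$ and $1-2a\le Z_{m+1}\le1-e^{-m/10}$.
\end{enumerate}
\end{definition}

Let $j\le\eta n/3$, so that $j\le an/10$. When $n$ increases by one,
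$\binom nj r^{n-j}$ is multiplied by $r/(1-\frac j{n+1})\in[1-a,1-0.9a]$. Its
logarithmic derivative in $p$ is $(n-j)/(pq)=(4+o(1))n$. So (B1) implies, for
all $n>m$,
\begin{equation}\label{eq:Psi}
  1-a\le\Psi_{n+1}/\Psi_n\le1-0.9a,\qquad 3.8n\le\dot\Psi_n/\Psi_n\le4.2n .
\end{equation}

Let $m_*\le n_-<n_+$. We call positive functions $(z_n)_{n_-\le n\le n_+}$ on a
closed interval $I\subset K$ \emph{admissible} if
\begin{equation}\label{eq:adm}
  z_{n_-}\ge2,\qquad z_{n_+}\le\tfrac12,\qquad
  1-1.1a\le\frac{z_{n+1}}{z_n}\le1-0.8a,\qquad
  3.8n\le\frac{\dot z_n}{z_n}\le4.2n .
\end{equation}
For $n_-\le l<n_+$ we then put
\[
  J_l:=\{p\in I:z_l>1\ge z_{l+1}\},\qquad
  I_l:=\{p\in I:z_l\ge1+e^{-l/10},\ z_{l+1}\le1-e^{-l/10}\}.
\]

\begin{lemma}[Subdivision]\label{lem:split}
The nonempty sets $J_l$ are intervals that partition $I$, ordered from left to
right by $l$. They satisfy $|J_l|\le3\eta/l$, and all but the first and the
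last satisfy $|J_l|\ge\eta/(2l)$. Each $I_l$ is a closed, possibly empty,
subinterval of $J_l$, and $|I\setminus\bigcup_lI_l|\le11e^{-n_-/10}$.
\end{lemma}

\begin{proof}
The statements about intervals hold because $z_n$ decreases in $n$ and
increases in $p$. On $J_l$ we have $-9\eta\le\log z_{l+1}\le0$, so
$|J_l|\le9\eta/(3.8l)$. If $J_l$ is neither first nor last, then $z_l=1$ at its
left endpoint and $z_{l+1}=1$ at its right endpoint. So $\log z_l$ grows by at
least $0.8\cdot3.9\eta$ across $J_l$, at a rate of at most $4.2l$. Finally, the
lower bound on $\dot z_n/z_n$ gives $|J_l\setminus I_l|\le e^{-l/10}$, and we
sum over $l\ge n_-$.
\end{proof}

\subsection{From one peak to the next}

The next proposition is the inductive step. Given a block $(I,m)$, put
\[
  x_n:=1-\frac{w_n}{w_m},\qquad n_0:=\lfloor5m/4\rfloor,\qquad
  n_-:=\lceil3m/\eta\rceil,\qquad n_+:=\lfloor m/\eta^2\rfloor .
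\]

\begin{proposition}\label{prop:step}
If $\eta$ is small enough, the following hold for every block $(I,m)$.
\begin{enumerate}[\rm(a)]
\item $x_n>0$ on $I$ for all $n>m$.
\item Each of the equations $x_{m+2}=x_{m+3}$ and $x_{m+1}=x_n$, where
$m+2\le n\le n_0$, has at most one solution $p\in I$. A solution of
$x_{m+1}=x_n$ lies within $0.51^{n-m-1}/m$ of the right endpoint of $I$.
\item There is an admissible family $(z_n)_{n_-\le n\le n_+}$ on $I$ such that,
on each $I_l$, we have $Z_n=z_n$ for $n_-\le n\le l+1$ and
\begin{equation}\label{eq:shape}
  x_{m+3}>x_{m+4}>\dots>x_l\ge q^{3m},\qquad x_{m+2}>x_{m+4},\qquad
  x_{m+1}>x_{n_0}.
\end{equation}
\item Each pair $(I_l,l)$ with $|I_l|>0$ is a block.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1 (the recursion after a peak).} Put $F_n:=q^n(1-\Psi_n)$. By (B2)
and \eqref{eq:Psi}, $F_n>0$ for all $n>m$. If $x_i>0$ for $m<i<n$, then
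$\max_{j\le i<n}w_i=w_m(1+D_j)$ for $j\le m$, and \eqref{eq:bellman} becomes
\begin{equation}\label{eq:x}
  x_n=F_n+\sum_{j=m+1}^{n-1}\beta_{n,j}\min_{j\le i<n}x_i .
\end{equation}
By induction, (a) and \eqref{eq:x} hold for all $n>m$.

\medskip
\emph{Step 2 (the order up to $n_0$).} Let $m<n\le n_0$. Hoeffding's inequality
gives $\PP(T_n>m)\le e^{-m/5}$. So $x_n\le F_n+e^{-m/5}x_{n-1}$, and by
induction
\begin{equation}\label{eq:early}
  x_n\le2q^n,\qquad 0\le x_n-F_n\le4e^{-m/5}q^n .
\end{equation}
By \eqref{eq:Psi}, $1-\Psi_n\ge0.9a$ for $n\ge m+2$, so $x_n=(1+o(1))F_n$ for
these $n$. Also $\Psi_n-\Psi_{n+1}\le a$, and $1-\Psi_n\ge1.7a$ for $n\ge m+3$.
Therefore
\[
  \frac{F_{n+1}}{F_n}\le q\Bigl(1+\frac1{1.7}\Bigr)<0.9\quad(n\ge m+3),\qquad
  \frac{F_{m+4}}{F_{m+2}}\le q^2\Bigl(1+\frac2{0.9}\Bigr)<0.9 .
\]
Moreover $x_{m+1}=F_{m+1}\ge e^{-m/10}q^{m+1}>2q^{n_0}$ by (B2). We conclude
that $x_{m+3}>\dots>x_{n_0}$, that $x_{m+2}>x_{m+4}$, and that
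$x_{m+1}>x_{n_0}$. In particular, $x_{n_0}<x_i$ for $m<i<n_0$.

\medskip
\emph{Step 3 (derivatives up to $n_0$, and proof of (b)).} For every $n>m$,
\[
  -\frac{\dot F_n}{nq^n}=\Psi_n\cdot\frac{\dot\Psi_n}{n\Psi_n}
  +(1-\Psi_n)\cdot\frac1q\in(0,4.2].
\]
For $n\le m+2$ this is at least $3.7$, because then $\Psi_n\ge1-3a$.
Differentiating \eqref{eq:x} and using $|\dot\beta_{n,j}|\le3n\beta_{n,j}$, we
get for $m<n\le n_0$
\[
  |\dot x_n-\dot F_n|\le e^{-m/5}\Bigl(3nx_{n-1}+\max_{m\le i<n}|\dot x_i|\Bigr).
\]
By induction $|\dot x_n|\le5mq^m$. Since $e^{-1/5}<2^{-1/4}$, it follows that
\begin{equation}\label{eq:xdot}
  |\dot x_n-\dot F_n|\le Cme^{-m/5}q^m=o(q^{n_0})\qquad(m<n\le n_0).
\end{equation}
For $i\in\{m+1,m+2\}$ and $i<n\le n_0$ we obtain
$\dot x_n-\dot x_i\ge3.7iq^i-4.2(i+1)q^{i+1}-o(q^i)>0$. So $x_n-x_i$ has at most
one zero. If $x_{m+1}=x_n$, then $1-\Psi_{m+1}\le2q^{n-m-1}$ by
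\eqref{eq:early}. On all of $I$ we have $\Psi_{m+1}<1$ and
$\dot\Psi_{m+1}\ge3m$. This proves (b).

\medskip
\emph{Step 4 (a linear recursion).} Put $P_n:=\PP(T_n\le m)$ and
$\rho_n:=1-P_n-q^n$. On all of $I$ define $y_{n_0}:=x_{n_0}$ and, for $n>n_0$,
\begin{equation}\label{eq:y}
  y_n:=F_n+\rho_ny_{n-1},\qquad
  z_n:=\sum_{j\le m}\binom nj r^{n-j}\,\frac{D_j+y_{n-1}}{1-y_{n-1}}
  =\frac{\Psi_n+y_{n-1}P_nq^{-n}}{1-y_{n-1}} .
\end{equation}
Because $am\to\infty$, \eqref{eq:Psi} gives $\Psi_n=o(1)$ for $n\ge n_0$. So
$y_n\ge F_n=(1-o(1))q^n$. For $n\ge5m/2$, Hoeffding's inequality gives
$1-\rho_n\le2e^{-n/50}$, so the product of these $\rho_n$ is $1-o(1)$. It
follows that $y_n\ge\frac14q^{\lceil5m/2\rceil}$ for all $n\ge n_0$. Also
$y_n\le2q^{n_0}+\sum_{i>n_0}q^i$. Thus
\begin{equation}\label{eq:ysize}
  q^{3m}\le y_n\le q^m\quad(n\ge n_0),\qquad
  \Bigl|\frac{y_n}{y_{n-1}}-1\Bigr|\le q^{n-3m}+2e^{-n/50}=o(a)\quad(n\ge4m).
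\end{equation}
A direct calculation shows that $y_{n-1}-y_n=q^n(1-y_{n-1})(z_n-1)$. By Step~2,
every minimum in \eqref{eq:x} equals $x_{n-1}$ for as long as the sequence keeps
decreasing after $n_0$. Comparing with \eqref{eq:Z}, we find by induction:
\begin{equation}\label{eq:ident}
  \text{if $z_i>1$ for $n_0<i<n$, then $x_i=y_i$ and $Z_i=z_i$ for
  $n_0<i\le n$.}
\end{equation}

\medskip
\emph{Step 5 (the derivative of $y_n$).} We claim that
\begin{equation}\label{eq:ydot}
  \lambda_n:=|\dot y_n|/y_n\le Cm\qquad(n\ge n_0).
\end{equation}
For $n=n_0$ this follows from \eqref{eq:xdot}. We have
$\dot P_n=n\beta_{n-1,m}$, and the negative binomial series gives
$\sum_{n>m}n\beta_{n-1,m}=(m+1)/q^2$. So $\sum_{n>n_0}|\dot\rho_n|\le5m$. By
Step~3 and \eqref{eq:y},
\[
  |\dot y_n|\le5nF_n+|\dot\rho_n|\,y_{n-1}+\rho_n|\dot y_{n-1}| .
\]
The numbers $\rho_n$ increase with $n$. As long as $\rho_n\le\frac18$, we have
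$n<5m/2$ and $y_n\le2q^n$, and hence
$q^{-n}|\dot y_n|\le Cm+\frac14q^{-(n-1)}|\dot y_{n-1}|$. This proves
\eqref{eq:ydot} in that range. Once $\rho_n>\frac18$,
\[
  \lambda_n\le\frac{F_n}{y_n}\cdot5n
  +\frac{\rho_ny_{n-1}}{y_n}\bigl(\lambda_{n-1}+8|\dot\rho_n|\bigr),
\]
where the two fractions add up to one. For $n\le4m$ the right-hand side is at
most $\max\{20m,\lambda_{n-1}+8|\dot\rho_n|\}$. For $n>4m$ it is at most
$\lambda_{n-1}+8|\dot\rho_n|+5nq^{n-3m}$. These increments sum to $O(m)$, which
proves \eqref{eq:ydot}.

\medskip
\emph{Step 6 (no peak before $n_-$).} Put
$\zeta_n:=y_{n-1}P_nq^{-n}\le z_n$. We show that $\zeta_n>1$ for
$n_0<n\le n_-$. To begin with, $\zeta_{n_0+1}\ge(1-o(1))/q>1$. If
$\zeta_n\ge1$, then
\[
  y_n\ge F_n+\frac{\rho_nq^n}{P_n}=\frac{q^n}{P_n}(1-P_n\Psi_n-q^n),
  \qquad\text{so}\qquad \zeta_{n+1}\ge(1-o(1))\frac{P_{n+1}}{qP_n}.
\]
For $n\le20m$ we have $\beta_{n,m-1}/\beta_{n,m}=rm/(n-m+1)\ge\frac1{20}$, and
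hence $\beta_{n,m}\le\frac{20}{21}P_n$. Since $P_{n+1}=P_n-q\beta_{n,m}$, this
gives $P_{n+1}/(qP_n)\ge\frac1q-\frac{20}{21}>1.008$. By induction, $\zeta_n>1$
for $n_0<n\le20m$.

For $20m\le n\le n_-$ write $t=n/m$. By \eqref{eq:ysize},
\[
  \zeta_n\ge q^{3m}\binom nm r^{n-m}\ge(tr^t/8)^m .
\]
The function $tr^t/8$ is log-concave in $t$. It equals $2.5-o(1)$ at $t=20$,
and it is at least $3e^{-25}/(8\eta)$ at $t=n_-/m$. So $\zeta_n\ge2$ throughout
this range. In particular, $z_{n_-}\ge2$.

\medskip
\emph{Step 7 (proof of (c) and (d)).} At $n=n_+$, again with $t=n/m$, the bound
$\sum_{j\le m}\binom nj\le(et)^m$ gives
$z_n\le2\Psi_n+2(etr^{t-1})^m=o(1)$. For $n\ge n_-$, every index in the sum
\eqref{eq:y} satisfies $j\le m\le\eta n/3$. By (B1) and \eqref{eq:ydot}, the
coefficient $(D_j+y_{n-1})/(1-y_{n-1})$ has logarithmic derivative
$O(m)=o(n)$. By \eqref{eq:ysize}, it changes by a factor $1+o(a)$ when $n$
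increases by one. The calculation that led to \eqref{eq:Psi} now gives the last
two conditions in \eqref{eq:adm}. So the family is admissible.

On $I_l$ we have $z_i>1$ for all $n_0<i\le l$, by Step~6 and \eqref{eq:adm}.
Now \eqref{eq:ident}, \eqref{eq:ysize} and Step~2 give (c). By (a) and
\eqref{eq:shape}, the coefficients that belong to the new peak $l$ are
\[
  D_j'=\frac{D_j+y_l}{1-y_l}\quad(j\le m),\qquad D'_j=0\quad(m<j\le l).
\]
Since $m\le\eta l/3$ and $|\dot D_j'|\le CmD_j'\le\frac l{10}D_j'$, condition
(B1) holds. Condition (B2) follows from the definition of $I_l$ and from
$z_{l+1}\ge(1-1.1a)z_l$. This proves (d).
\end{proof}

\subsection{Separation and stability}

\begin{proof}[Proof of Proposition~\ref{prop:G}]
\emph{Step 1 (construction).} On $K$ take the functions $z_n$ of \eqref{eq:z0},
with $n_-=m_*$ and $n_+=\lfloor\eta^{-2}\rfloor$. Since
$\Lambda/3\le m_*\le0.9\Lambda$ on $K$, Lemma~\ref{lem:z} shows that they are
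admissible, and that on $I_l$ we have $Z_n=z_n$ for $7\le n\le l+1$. For the
peak $l$, the only nonzero coefficients are $D_j=u_j/u_l-1\ge c\eta$ with
$j\le3$, and $\dot D_j=O(1)$. As $\eta l\to\infty$, every $(I_l,l)$ with
$|I_l|>0$ is a block. These blocks form the first generation.

Applying Proposition~\ref{prop:step} to all blocks of one generation yields the
next. Let $G$ be the set of points that lie in a block of every generation.
Each generation is finite, so $G$ is compact. A point of $G$ lies in a nested
sequence of blocks, whose peaks satisfy
\begin{equation}\label{eq:peaks}
  m_*\le m_1\le\eta^{-2},\qquad 3m_k/\eta\le m_{k+1}\le m_k/\eta^2 .
\end{equation}

\medskip
\emph{Step 2 (counting).} Let $\nu(X)$ be the number of constructed blocks with
peak at most $X$. Each of them comes from an interval $J_l$ in some subdivision.
The labels $l\le X$ of all such intervals containing a given $p$ grow by a
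factor of at least $10$ from one generation to the next, so they sum to at most
$2X$. Integrating over $K$ gives $\sum l\,|J_l|\le2X\eta$. By
Lemma~\ref{lem:split}, at most $4X$ of these intervals are neither first nor
last in their subdivision. Hence $\nu(X)\le4X+2+2\nu(X/10)$. Since $\nu(X)=0$
for $X<m_*$, induction gives
\begin{equation}\label{eq:count}
  \nu(X)\le6X .
\end{equation}
Adding up the measure lost in all subdivisions, we get for small $\eta$
\[
  |K\setminus G|\le11e^{-m_*/10}+\sum_{m\ge m_*}6m\cdot11e^{-3m/(10\eta)}
  \le e^{-1/\eta}.
\]

\medskip
\emph{Step 3 (separation).} A block with peak $m$ has length at most $3\eta/m$.
So there is a first generation $k$ in which $p$ and $p'$ lie in different
blocks. These belong to the same subdivision, and by Lemma~\ref{lem:split}
their peaks $m$ and $m'$ satisfy $m<m'$. If $k\ge2$, then $h\le3\eta/m_{k-1}$,
and \eqref{eq:peaks} gives $m\le3/(\eta h)$. If $k=1$, the same bound holds
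because $h\le\eta$. Also $m\ge m_*\ge1/\eta$.

Let $l$ be the peak of $p$ that follows $m$. By \eqref{eq:shape},
$w_{m,p}-w_{i,p}\ge\frac15\,8^{-m}\ge e^{-3m}$ for $m<i\le l$.
Proposition~\ref{prop:step}(a), applied at $l$, extends this to all $i>m$.

At $p'$ we have $Z_{m+1}=z_{m+1}\ge1+e^{-(m+1)/10}$. Indeed, this is (B2) if
$m'=m+1$, and otherwise $z_{m+1}\ge1+0.8a$ by \eqref{eq:adm}. Now \eqref{eq:Z}
gives $w_{m+1,p'}-w_{m,p'}\ge\frac15\,2^{-m-1}e^{-(m+1)/10}\ge e^{-3m}$.

\medskip
\emph{Step 4 (stability).} The \emph{switch points} of a block $(I,m)$ are the
endpoints of $I$ and the solutions in Proposition~\ref{prop:step}(b). All but
$C\log(2+\frac1{hm})$ of them lie within $h$ of the right endpoint. So their
closed $h$-neighbourhood has measure at most $Ch\log(2+\frac1{hm})$. Remove
these neighbourhoods for all blocks with peak at most $X:=M/\eta^2$. Grouping
the peaks dyadically and using \eqref{eq:count}, we see that the removed
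measure is at most
\[
  \sum_{i\ge0}6X2^{-i}\cdot Ch\log\Bigl(2+\frac{2^{i+1}}{hX}\Bigr)
  \le C\eta^{-2}hM\log\Bigl(2+\frac1{hM}\Bigr).
\]

Let $p\in G$ be a remaining point, and let $k$ be least with $m_k\ge M$. By
\eqref{eq:peaks}, $m_k\le X$. So $U:=[p-h,p+h]$ lies inside the first $k$
blocks of $p$ and contains none of their switch points.

Call $0,1,2,3,m_1,\dots,m_k$ the \emph{targets}. Throughout $U$, each target has
a larger value $w$ than all later states, and than all states strictly between
it and the previous target. This follows from the proof of
Lemma~\ref{lem:z}(i) and from Proposition~\ref{prop:step}(a) and (c). Consider
a decision in a state $s\le M$ with $j<s$ tails. If $\{j,\dots,s-1\}$ contains
a target, then the smallest such target is the unique maximiser on all of $U$.
Otherwise this set lies strictly between two consecutive targets. Between $3$
and $m_1$ the order is always $w_5<w_4<w_6<w_7<\cdots$. Between two peaks,
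\eqref{eq:shape} leaves open only the comparisons listed in
Proposition~\ref{prop:step}(b), and these are strict and constant on $U$. In
every case the decision is the same for all biases in $U$.
\end{proof}

\section{Discussion}\label{sec:disc}

\emph{(a) Where the exponent comes from.} For typical $p\in G$, optimal play
with about $m$ coins requires knowing $p$ to within about $1/m$. With $n^2/2$
flips, the logarithm of the probability of missing this accuracy is of order
$-n^2/m^2$. A mistake at that scale costs $e^{-\Theta(m)}$. The two exponents
balance at $m\asymp n^{2/3}$. No expansion at fixed $n$ detects this, because
by Theorem~\ref{thm:range} already the first peak moves to infinity as
$\delta\downarrow0$.

\emph{(b) What remains open.} Theorem~\ref{thm:main} needs $\eta$ small, and we
have not computed how small. It says nothing about $K\setminus G$, where some
peak is almost tied with a neighbouring state. We do not know whether the
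exponent is $\frac23$ for almost every $p\in(0,\frac12)$. The two bounds match
in measure up to constants in the exponent, but for individual biases
Corollary~\ref{cor:ae} leaves a logarithmic gap.

\end{document}
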